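# Fair Optimal Stopping for Matching with Feedback: A Sharp Limit on the Audit Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fair sequential matching by a mediator whose decisions change the pool of agents. A decision can give an agent new availability and reward statistics, and can recruit further agents into any group. We use a deterministic large-market model in which agents are drawn in proportion to availability weights and share a mean lifetime $L$, and every type that recruits also enters from outside. Convex fairness constraints and the mediator's reward are both judged, at all late times, by an exponential moving average with horizon $H$. If $H\le L$, one fixed reward threshold per type is optimal among all policies. With equal availability and no recruiting, this holds up to $H=(1+\tau)L$, where $\tau$ is the search time per offer. That bound is exact. For every larger rational ratio $H/L$, fixed thresholds can fail, and deciding whether linear fairness constraints can be met is PSPACE-hard, even with inverse-polynomial tolerance. The optimality of thresholds also holds almost surely, for ordinary long-run averages, in a growing stochastic market that agents never leave.

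## 1 INTRODUCTION

In the matching problem of [Liu, 2017], a mediator meets agents one at a time, observes the reward of a possible match, and either matches or keeps searching. Each group of agents is promised a bounded delay or a minimum reward rate. The population is fixed, and the policies considered compare the reward with one threshold per group. That paper ends by asking what a fair policy should be when past decisions alter the groups' availability and reward statistics. Such feedback is common:

- *Ride sharing*: completed rides change a driver's rating, and drivers who are passed over log in less often.
- *Job matching*: a placement gives a worker experience and attracts referrals, often from the worker's own group.

With feedback, the mediator might gain by building up a group at one time and drawing it down at another. We determine when this can help. The answer depends on how far back the fairness audit looks, compared with how long agents stay.

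### 1.1 OUR RESULTS AND CONTRIBUTIONS

In the model of Sections 2 and 3, agents have a common mean lifetime $L$, and the constraints and the reward are averaged over a common horizon $H$. A market is *plain* if all agents are equally available and nobody recruits.

(1) If $H\le L$, fixed thresholds are optimal, for any number of groups and statuses. In plain markets, $H\le(1+\tau)L$ suffices (Theorem 4.2). For linear constraints and finitely many reward values, the optimum can be approximated in time polynomial in the input, the inverse accuracy and an explicit condition number (Theorem 5.1).

(2) Once $H>(1+\tau)L$, approximate feasibility of general linear constraints is PSPACE-hard in plain markets (Theorem 4.3). The optimality of thresholds and tractability therefore end at the same point. Since $\tau$ can be small, the general bound $H\le L$ is also best possible.

(3) A single delay constraint can make thresholds suboptimal at every $H>(1+\tau)L$. For large $H/L$ they can lose a factor $\exp(\Omega(H/L))$ (Proposition 5.2).

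(4) In a stochastic market with entry and no departures, fixed thresholds are almost surely optimal for ordinary long-run averages (Theorem 4.5).

### 1.2 RELATED WORKS

Rate-of-return stopping is treated in [Ferguson, 2006]. Constrained stopping without population feedback is studied in [Kennedy, 1982, Liu, 2017, Aminian et al., 2025].

Much work on long-term fairness shows that thresholds solve a one-round problem and then studies the effect of applying them [Liu et al., 2018, Zhang et al., 2020]. [Jabbari and Wang, 2026] prove one-round optimality and bound the price of fairness of particular multi-round policies. [Puranik et al., 2024] prove convergence of greedy fair selection under reinforcement. Closest in spirit is [Freund and Hssaine, 2021], where a static incentive scheme is asymptotically optimal among fair schemes in a retention model. We know of no earlier result that locates a critical audit horizon. Discounting the past in fairness measures is proposed by [Kumar and Yeoh, 2025].

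For Markov decision processes acting on distributions, [Akshay et al., 2018] show that a polytope containing an infinite trajectory contains a fixed point. Their proof uses convexity of the dynamics, which fails here because each match slows the offers to everyone else. Our steady states are Perron vectors. [Fercoq, 2011] shows that optimizing such vectors over general polyhedra of matrices is NP-hard, and gives a local method.

We borrow the change of clock of [Athreya and Karlin, 1968]. Lemma 4.4 is a variant of the classical device of averaging at a critical exponent [Patterson, 1976]. Our reduction starts from periodic satisfiability [Orlin, 1981].

Section 2 gives the model and Section 3 the constraints. Section 4 contains the main theorems, and Section 5 the algorithm and examples. The full hardness proof follows the references.

## 2 PRELIMINARIES

There are finitely many *types*, each consisting of a group and a status. Type $k$ has availability weight $w_k>0$ and a bounded random reward $R_k\ge0$. If its population is $x_k$, the next offer goes to it with probability $w_kx_k/(w\cdot x)$. An offer takes time $\tau>0$, and a match takes one further unit. We write $|\cdot|$ for the $\ell_1$ norm, measure distances in it, and put $D_w=\mathrm{diag}(w)$.

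After seeing the reward, the mediator skips ($a=0$) or matches ($a=1$). A type-$k$ agent is then replaced by $N^a_{jk}\ge0$ agents of type $j$ on average, counting both the agent and any recruits. New agents enter at rates $b\ge0$, with $b\ne0$. Every agent leaves at rate $1/L$. We assume throughout:

- **(A1)** Every column of $N^0$ and $N^1$ sums to at least 1.
- **(A2)** If type $k$ *recruits*, meaning that one of its two columns sums to more than 1, then $b_k>0$.

Discouragement is modeled by a move to a type of small weight. A market is *plain* if $w\equiv1$ and no type recruits. Status changes in a plain market are otherwise arbitrary.

If a fraction $q$ of type-$k$ offers is matched, the expected reward per offer is at most
$$G_k(q)=\min_{c\ge0}\{cq+\mathbb E[R_k-c]^+\}.$$
A reward threshold with random tie-breaking attains this bound.

We describe a large market by its *flow* $y=(o,m,r)$, which lists the rates of offers, matches and reward for each type. A *policy* is any measurable choice of fractions $q_k(t)\in[0,1]$ and reward rates $0\le r_k\le o_kG_k(q_k)$, where
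$$o=\sigma D_wx,\qquad m_k=q_ko_k,\qquad \sigma=\Big(\sum_kw_kx_k(\tau+q_k)\Big)^{-1}.$$
Thus $\sigma$ is the offer rate per unit of availability. All flows lie in the compact convex set
$$\mathcal Y=\{y:\ 0\le m\le o,\ \ \tau|o|+|m|=1,\ \ 0\le r_k\le o_kG_k(m_k/o_k)\},$$
where $0/0=0$. Replace $x(t)$ by $x(Lt)/L$, so that time is measured in lifetimes. The population then obeys
$$x'=\Xi y-x,\qquad \Xi y:=(\tau|o|+|m|)\,b+(N^0-I)(o-m)+(N^1-I)m, \tag{1}$$
from a nonzero state $x(0)\ge0$. We regard $\Xi$ as a linear map. If $\hat N$ is the largest column sum of $N^0$ and $N^1$, the coordinates of $\Xi y$ sum to a number in $[|b|,\,|b|+\hat N/\tau]$. Hence $|x|$ and $\sigma$ stay between positive constants.

### 2.1 THRESHOLD POLICIES: REVISIT

The *threshold policy* $q$ keeps each $q_k$ constant and takes $r_k=o_kG_k(q_k)$. It ignores the time, the history and the population. Put
$$N=N^0\mathrm{diag}(\mathbf 1-q)+N^1\mathrm{diag}(q),\qquad Q=\big(N-I+b(\tau\mathbf 1+q)^{\mathsf T}\big)D_w .$$

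**Lemma 2.1.** *There is a probability vector $u$ such that, for every positive vector $\ell$, all solutions of $x'=Qx/(\ell\cdot x)-x$ converge to one positive multiple of $u$. Convergence is uniform on compact sets of nonzero nonnegative initial states. In particular, the flow of a threshold policy has a limit $y^q$ that does not depend on $x(0)$.*

*Proof.* The off-diagonal entries of $Q$ are nonnegative. Draw an arc $k\to j$ when $Q_{jk}>0$. Every type has an arc to every other type in the support of $b$. So the set of types reachable from that support is closed and strongly connected.

The block of $Q$ on this set has positive column sums. By Perron–Frobenius, it has a simple eigenvalue $g>0$ that exceeds the real parts of its other eigenvalues, with a probability eigenvector $u$. The remaining diagonal block has column sums at most 0, by (A2). Therefore $e^{-gv}e^{Qv}\to u\lambda^{\mathsf T}$ as $v\to\infty$. The vector $\lambda$ is positive because every type leads to the closed set.

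With $v'=1/(\ell\cdot x)$ and $v(0)=0$, we have $x(t)=e^{-t}e^{Qv(t)}x(0)$. Since $x$ is bounded, $v\to\infty$. Thus $Qx/(\ell\cdot x)\to gu/(\ell\cdot u)$, and $x$ has the same limit. These estimates are uniform on compact sets. For the last claim, take $\ell_k=w_k(\tau+q_k)$. ∎

## 3 FAIR SEQUENTIAL MATCHING

### 3.1 DELAY AND REWARD CONSTRAINTS

A *fairness requirement* is a closed convex set $C$ of vectors $(o,m,r)$ that is preserved when any $r_k$ increases. For a group consisting of the types in $\mathcal G_i$, the delay and reward constraints are
$$\sum_{k\in\mathcal G_i}m_k\ge1/\nu_i,\qquad \sum_{k\in\mathcal G_i}r_k\ge\mu_i .$$
Without feedback, the delay in Eqn. (6) of [Liu, 2017] is the reciprocal of the group's match rate, which explains the first form. Quotas, overlapping groups and bounds on differences between groups are also allowed.

### 3.2 THE AUDIT HORIZON

Put $\kappa=L/H$. The *audit* of a quantity $f$ is
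$$\bar f(t)=\kappa\int_0^te^{-\kappa(t-t')}f(t')\,dt',\qquad\text{so that}\qquad f=\bar f+\bar f'/\kappa. \tag{2}$$
A policy is *fair* if $\mathrm{dist}(\bar y(t),C)\to0$. Its *value* is $\liminf_t|\bar r(t)|$, the audited reward that it sustains. The groups and the mediator are thus judged in the same way.

## 4 FAIR OPTIMAL MATCHING

### 4.1 WHAT CAN FIXED THRESHOLDS ACHIEVE?

Call $y\in\mathcal Y$ *steady* if $o=sD_w\Xi y$ for some $s>0$. Consider the program
$$\text{(PS)}\qquad J^*=\max\{|r|:\ y\in C,\ y\text{ steady}\}.$$
It is convex for fixed $s$, but its constraint is bilinear in $(s,y)$. The bounds after (1) confine $s$ to a compact interval of positive numbers, so the maximum is attained whenever (PS) is feasible.

**Lemma 4.1.** *If $y$ is steady and $q_k=m_k/o_k$, then $y^q$ has the same offer and match rates as $y$, and reward rates at least as large.*

*Proof.* Put $x=\Xi y=D_w^{-1}o/s$. The identity $\tau|o|+|m|=1$ says that $s$ is the value of $\sigma$ at $(x,q)$. So $x$ is a rest point of (1) under the threshold policy $q$. Apply Lemma 2.1. ∎

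### 4.2 RESULTS

**Theorem 4.2 (short audits).** *Assume (A1) and (A2). Suppose that $H\le L$, or that the market is plain and $H\le(1+\tau)L$. Then a fair policy exists if and only if (PS) is feasible. In that case a threshold policy is fair and has value $J^*$ from every initial state, and no fair policy has a larger value.*

**Theorem 4.3 (long audits).** *Fix rational numbers $\tau>0$ and $H/L>1+\tau$. Given a plain market, a set $C$ defined by rational linear inequalities in $(o,m)$, and $1/\varepsilon$ in unary, it is PSPACE-hard to distinguish the following cases:*

- *some policy is fair;*
- *every policy has $\limsup_t\mathrm{dist}(\bar y(t),C)>\varepsilon$.*

*Moreover, there are instances of the first kind in which no threshold policy is fair.*

For $H\le(1+\tau)L$, Theorem 5.1 distinguishes the same two cases in polynomial time.

### 4.3 PROOF FOR SHORT AUDITS

The ordinary time average of a trajectory need not be steady, because the average of $\sigma x$ need not be proportional to the average of $x$. We use weights adapted to $\sigma$.

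**Lemma 4.4.** *Let $\sigma$ be measurable and bounded between positive constants. There are a number $s\in[\liminf\sigma,\limsup\sigma]$ and probability densities $\psi_j$ on $[0,\infty)$, tending to 0 uniformly on compact sets, such that for every bounded Lipschitz $f$,*
$$\int\psi_jf'=\int\psi_j\,(\sigma/s-1)f+o(1)\qquad(j\to\infty). \tag{3}$$

*Proof.* Let $v(t)=\int_0^t\sigma$, $s=\liminf v(t)/t$ and $g(t)=t-v(t)/s$. Then $g$ is Lipschitz and $\limsup g(t)/t=0$. For $a>0$, let $\psi_j$ be the density proportional to
$$\exp\big(g(t)-|t-a|/j\big).$$
This function decays exponentially. Its integral is at least $ce^{g(a)}$, with $c>0$ independent of $a$. Hence $\psi_j\le C_je^{-a/j-g(a)}$ on $[0,j]$ when $a\ge j$.

Let $a\to\infty$ along a sequence with $g(a)/a\to0$, and fix $a$ so that this bound is below $1/j$. Since $\psi_j'=(1-\sigma/s\pm1/j)\psi_j$ almost everywhere, integration by parts gives (3). ∎

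*Proof of Theorem 4.2.* Every trajectory satisfies
$$\liminf\sigma\ge(1-\kappa)\limsup\sigma. \tag{4}$$
This is immediate if $\kappa\ge1$. In a plain market $|x|\to|b|$, so $\liminf\sigma\ge1/(|b|(1+\tau))$ and $\limsup\sigma\le1/(|b|\tau)$. This gives (4) for $\kappa\ge1/(1+\tau)$.

Take a fair policy of value $J$ and apply Lemma 4.4. Along a subsequence, $\int\psi_jy$ converges to some $y^*=(o^*,m^*,r^*)\in\mathcal Y$. By (1) and (3),
$$\Xi\!\int\psi_jy=\int\psi_j(x'+x)=\frac1s\int\psi_j\sigma x+o(1).$$
Since $o=\sigma D_wx$, we obtain $o^*=sD_w\Xi y^*$. So $y^*$ is steady.

By (2) and (3),
$$\int\psi_jy=\int\chi_j\bar y+o(1),\qquad \chi_j:=\psi_j\,\frac{\sigma/s-(1-\kappa)}{\kappa}.$$
Taking $f=1$ in (3) shows that $\int\chi_j\to1$. The mass of $|\chi_j|$ on any compact set tends to 0. By (4), the mass of the negative part of $\chi_j$ also tends to 0.

It follows that $y^*$ lies in the closed convex hull of the limit points of $\bar y$. All those points belong to the closed convex set $C\cap\{|r|\ge J\}$. Thus (PS) is feasible and $J\le J^*$.

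Conversely, apply Lemmas 4.1 and 2.1 to an optimal solution of (PS). They give a fair threshold policy of value at least $J^*$ from every initial state. ∎

### 4.4 MAIN IDEAS OF THE PROOF FOR LONG AUDITS

When (4) fails, $\chi_j$ can be negative while the mediator is busy. Credit earned in the audit can then be saved and spent at a profit. We design a linear constraint that can only be met in this way. It forces the matched fraction to be close to 0 or 1 nearly all the time, so the mediator must emit a binary signal.

We let an agent's status count the offers received so far. The sizes of successive cohorts then record the recent signal. Further linear constraints read this record and check that it encodes a computation. The supplementary materials give the complete proof.

### 4.5 A STOCHASTIC MARKET WITH LONG-RUN AVERAGES

Now let the pool $X(n)$ consist of finitely many agents, none of whom leaves. At each step an agent is drawn by weight, a fresh reward is observed, and decision $a$ advances the clock by $\tau+a$. For an agent of type $k$, the pool then changes by a uniformly bounded random vector. Its conditional mean, given everything observed and the decision, is
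$$(\tau+a)b+(N^a-I)e_k.$$
Counts stay nonnegative and the pool is never empty. Let $T_n$ be the clock after $n$ steps, and let $Z(n)$ list the cumulative offers, matches and rewards.

**Theorem 4.5.** *Assume (A1) and (A2). For every randomized history-dependent policy, the following holds almost surely: if $\mathrm{dist}(Z(n)/T_n,C)\to0$, then (PS) is feasible and the lower limit of reward per unit time is at most $J^*$. If (PS) is feasible, a threshold policy almost surely has $\mathrm{dist}(Z(n)/T_n,C)\to0$ and reward rate $J^*$.*

*Proof.* The strong law for bounded martingale differences gives three almost sure facts.

- $X(n)=\Xi Z(n)+o(n)$.
- The cumulative offers equal $\sum_{i<n}D_wX(i)/(w\cdot X(i))+o(n)$.
- Every limit point of $Z(n)/T_n$ lies in $\mathcal Y$. For the reward bound, use $a(R_k-c)\le[R_k-c]^+$ for each rational $c\ge0$.

Fix a path with these properties. For $t\ge0$ with $T_n\le e^t<T_{n+1}$, set
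$$x(t)=e^{-t}X(n),\qquad z(t)=e^{-t}Z(n),\qquad \sigma(t)=\frac1{(T_{n+1}-T_n)\,w\cdot x(t)} .$$
Then $x=\Xi z+o(1)$, and $\sigma$ lies between positive constants. Define $p$ by $p'+p=\sigma D_wx$ and $p(0)=0$. Step $i$ contributes $D_wX(i)/(w\cdot X(i))$ to $e^tp(t)$. So $p$ differs by $o(1)$ from the offer part of $z$.

Apply Lemma 4.4 and put $\chi_j=\psi_j\sigma/s$. This function is nonnegative and has mass $1+o(1)$. Equation (3) with $f=p$ gives
$$sD_w\int\chi_jx=\int\chi_jp+o(1).$$
Hence any limit point of $\int\chi_jz$ is steady. It lies in the closed convex hull of the limit points of $Z(n)/T_n$, which proves the first claim.

Under a threshold policy, $X(n)/n$ is a stochastic approximation with steps $1/(n+1)$, bounded martingale noise and drift $Qx/(w\cdot x)-x$. It is bounded and eventually stays away from 0, in a region where the drift is Lipschitz. The limit set of such a sequence is almost surely compact and invariant under the associated differential equation [Benaïm, 1999, Sections 4 and 5].

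By the uniform convergence in Lemma 2.1, this set is a single multiple of $u$. The strong law now gives $Z(n)/T_n\to y^q$. Lemma 4.1 completes the proof. ∎

## 5 COMPUTATION AND EXAMPLES

Suppose the data are rational, the rewards have finite support, and $C$ is given by linear inequalities. Let $U\ge1$ bound $1/\tau$, the ratio $w_{\max}/w_{\min}$, all mean rewards, and $(|b|+\hat N/\tau)/b_k$ for every recruiting type $k$. For plain markets with rewards in $[0,1]$, we can take $U=\max(1,1/\tau)$.

**Theorem 5.1.** *Under these conditions and (A1)–(A2), an algorithm running in time polynomial in the input length, $U$ and $1/\varepsilon$ either correctly reports that (PS) is infeasible or returns a threshold policy $q$ with $\mathrm{dist}(y^q,C)\le\varepsilon$. If (PS) is feasible, the reward rate of this policy is at least $J^*-\varepsilon$.*

*Proof.* Let $\eta=\varepsilon/(12U^4)$. Cover the possible range of $s$ by polynomially many intervals $[s,(1+\eta)s]$. For each, solve the linear program
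$$\max\{|r|:\ y\in\mathcal Y\cap C,\ \ sD_w\Xi y\le o\le(1+\eta)sD_w\Xi y\}.$$
If none is feasible, neither is (PS). Otherwise take the best solution $\hat y$, with its value of $s$, and return $q_k=\hat m_k/\hat o_k$. We have $|\hat r|\ge J^*$ when (PS) is feasible, so it suffices to show that $|\hat y-y^q|\le\varepsilon$.

*Monotonicity.* For a positive vector $\theta$, put $\Gamma(\theta)=I-N+\mathrm{diag}(1/\theta_k)$ and $D=\mathrm{diag}(\theta_k/(1+\theta_k))$. Suppose $\Gamma(\theta)o=b$ has a nonnegative solution. Then $\sum_i(ND)^ib$ converges.

An irreducible block of $ND$ with spectral radius at least 1 must contain a recruiting type, since the other columns sum to less than 1. By (A2), such a block would make the series diverge. So $\Gamma(\theta)^{-1}=D\sum_i(ND)^i\ge0$. The same formula holds for all smaller $\theta$, and it is monotone in $\theta$.

*A common lower bound.* Write $\hat x=\Xi\hat y\ge0$ and $\theta=sw$. Then $\hat o_k=\hat\theta_k\hat x_k$ for some $\hat\theta\in[\theta,(1+\eta)\theta]$, and $\Gamma(\hat\theta)\hat o=b$. Thus $o^-:=\Gamma(\theta)^{-1}b\le\hat o$.

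The offer vector $o^q$ of $y^q$ solves $\Gamma(s'w)o^q=b$ for some $s'>0$. Let $\Phi(o)=\sum_k(\tau+q_k)o_k$, so that $\Phi(\hat o)=\Phi(o^q)=1$. If $s'<s$, then $\Phi(o^q)<\Phi(o^-)\le1$, a contradiction. Hence $o^-\le o^q$ as well, and
$$|\hat o-o^q|\le\frac2\tau\Phi(\hat o-o^-)\le4U|\hat o-o^-|.$$

*The remaining difference.* We have $0\le\Gamma(\theta)(\hat o-o^-)\le\eta\hat x$. Let $\lambda^{\mathsf T}=\mathbf 1^{\mathsf T}\Gamma(\theta)^{-1}$, and let $\lambda_k$ be its largest entry. Then $|\hat o-o^-|\le\eta\lambda_k|\hat x|$.

- If $k$ recruits, then $\lambda_kb_k\le|o^-|\le1/\tau$, while $|\hat x|\le|b|+\hat N/\tau$.
- Otherwise, $\lambda_k(1+1/\theta_k)=1+\sum_jN_{jk}\lambda_j\le1+\lambda_k$. So $\lambda_k\le sw_{\max}$, while $sw_{\min}|\hat x|\le1/\tau$.

In both cases $\lambda_k|\hat x|\le U^2$. Finally, $\hat r_k=\hat o_kG_k(q_k)$ by optimality. Therefore $|\hat y-y^q|\le3U|\hat o-o^q|\le12\eta U^4=\varepsilon$. ∎

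### 5.1 EXAMPLES WITH ONE DELAY CONSTRAINT

Theorem 4.3 uses general linear constraints. Thresholds also fail within the family of delay constraints.

**Proposition 5.2.** *(a) Whenever $H>(1+\tau)L$, there is a plain market with one delay constraint in which a fair periodic policy has larger value than every fair threshold policy. (b) For $\tau=1$ and large $H/L$, the ratio of values can be $\exp(\Omega(H/L))$.*

*Proof.* (a) Choose $\alpha>0$ with $\kappa<(1-\alpha)/(1+\tau)$. Types 0 and 1 form a protected group, and type 2 is everyone else. Let $x(0)=b=(\alpha\beta,0,(1-\alpha)\beta)$ for small $\beta$. Any offer turns type 0 into type 1, and no other status changes. The rewards are $1$, $1+\tau/\alpha$ and $1$.

Since $o_0+o_1=\alpha|o|$, we have $|r|\le1-(\tau/\alpha)o_0$, with equality if all type-1 offers are matched. Let $q=|m|/|o|$, and define $\rho$ by $\rho'=\sigma(q-\rho)$. Equation (5) in the supplement, applied to $x_0/\alpha$, shows that the audit of this reward bound is eventually
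$$1-\tau\beta+\tau\beta^2\big(\tau+\Theta+O(\beta)\big),\qquad\Theta:=\kappa\rho+(1-\kappa)\bar\rho .$$

Define $q_p$ by $\frac1{\tau+q_p}=\frac{1-p}{\tau+\alpha}+\frac p{\tau+1}$. Then $q_p=\alpha+p(1-\alpha)\frac{\tau+\alpha}{\tau+1}+O(p^2)$. For small fixed $p$, we can therefore choose $q^*$ with
$$q_p<q^*<\alpha+(1-\kappa)p(1-\alpha).$$
Require the protected group to be matched at rate at least $\alpha/(\tau+q^*)$. Its match rate is at most $\alpha/(\tau+q)$, so a fair threshold policy has $\lim\Theta=\lim q\le q^*$.

Instead, always match the protected group, and match type 2 during a fraction $p$ of each period of length $\sqrt\beta$. The protected group's audited rate is eventually $\alpha/(\tau+q_p)+O(\sqrt\beta)$, so this policy is fair. After each switch, $\rho$ relaxes to $q\in\{\alpha,1\}$ on the time scale $\beta$. Hence $\liminf\Theta\ge\alpha+(1-\kappa)p(1-\alpha)-O(\sqrt\beta)$, which proves (a) for small $\beta$.

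(b) Use the chain market of Section S.1, in which each offer advances an agent by one type. Put $a=1/(24\kappa)-2$ and $\beta=a/K$, and let $K\to\infty$. Only type $K-1$ has a reward, equal to 1. Require $|m|\ge1/4$.

A fair threshold policy has $q\ge1/3$ in the limit, so $\sigma\le3/(4\beta)$. Its value is at most $\beta(1+1/\sigma)^{-K}\le\beta(e^{-4a/3}+o(1))$.

Now alternate between matching only type $K-1$ for time $a+2$ and matching everyone for time $3(a+2)$. The period is $T=1/(6\kappa)$. A nonnegative rate with integral at least $I$ in every period has audit with lower limit at least $e^{-2\kappa T}I/T$. Since $\frac38e^{-1/3}>\frac14$, the policy is fair.

In the first phase $\sigma=(1-o(1))/\beta$, because eventually $x_{K-1}=O(\beta^2)$ by Lemma S.1. Agents entering during its first time unit reach their $K$th offer after time $a+o(1)$, and a fraction $e^{-a}-o(1)$ of them survive that long. The ratio of values is thus at least $e^{(a-1)/3}/T-o(1)$. ∎

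## 6 CONCLUSION

Feedback does not by itself require a complicated fair policy. In our model, if the audit forgets at least as fast as the population turns over, fixed thresholds remain optimal under status changes and recruiting across groups. In plain markets the exact limit is $H=(1+\tau)L$, beyond which approximate feasibility is PSPACE-hard.

Our results do not cover type-dependent lifetimes, statuses that drift between offers, or a reward judged over a longer horizon than the constraints. We also leave open whether delay and reward constraints alone make long audits computationally hard.

## Supplementary materials: Proof of Theorem 4.3

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\tau$ and $\kappa$. "Late" means beyond a time that may depend on the instance and the policy.

### S.1 The chain market

The types are $0,\dots,K$, with $w\equiv1$ and $x(0)=b=\beta e_0$. Every offer moves type $k<K$ to $k+1$, whatever the decision, and type $K$ stays. Thus $|x|\equiv\beta$. The population depends on the policy only through the overall matched fraction $q=|m|/|o|$, and
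$$\sigma=\frac1{\beta(\tau+q)},\qquad |m|=h(q):=\frac q{\tau+q}.$$

We use the *offer clock* $v=\int_0^t\sigma$. Dots denote derivatives in $v$ and primes derivatives in $t$. Audits are always taken in $t$. Define
$$\rho_{-1}=q,\qquad\dot\rho_k=\rho_{k-1}-\rho_k,\qquad\rho_k(0)=0,$$
and write $\rho=\rho_0$. These functions take values in $[0,1]$, and $\rho$ is 1-Lipschitz in $v$. Extend them by 0 to negative times. If $E_k$ is a sum of $k$ independent unit exponentials, then
$$\rho_k(v)=\mathbb E\,\rho(v-E_k)=\mathbb E\,q(v-E_{k+1}).$$

For $0\le k<K$, with $o_{-1}=\beta$, define the affine function
$$A_k(y)=(o_{k-1}-o_k)/\beta^2-\tau .$$

**Lemma S.1.** *For every policy, every $0\le k<K$ and all late times, $x_k=O(\beta^2)$ and*
$$A_k(\bar y)=\kappa\rho_k+(1-\kappa)\bar\rho_k+O((k+1)\beta), \tag{5}$$
$$|\bar m|=\overline{h(\rho)}+O(\beta), \tag{6}$$
$$\bar\rho_k\le(1+\tau)|\bar m|+O(K\beta). \tag{7}$$

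*Proof.* For bounded Lipschitz $f$, integration by parts shows that the audit of $f'$ is $\kappa(f-\bar f)+o(1)$.

Put $z_k=x_k/\beta^2$ and $z_{-1}=\tau+q$. Equation (1) becomes
$$\dot z_k=z_{k-1}-z_k-\beta(\tau+q)z_k.$$
Induction on $k$ gives $\limsup z_k\le1+\tau$, and then $\limsup|z_k-\tau-\rho_k|\le(k+1)\beta(1+\tau)^2$. Since $A_k(y)=z_k'+z_k-\tau$, taking audits proves (5).

Next, $\rho'=1/\beta-\sigma(\tau+\rho)$ and $h(q)=1-\tau\beta\sigma$. Hence $h(q)=h(\rho)+\tau\beta(\log(\tau+\rho))'$, which proves (6).

Finally, $\beta\sigma\rho_k=|m|-\beta\sum_{i=0}^k\rho_i'$ and $\beta\sigma\ge1/(1+\tau)$. These prove (7). ∎

### S.2 The reduction

In *periodic satisfiability*, the input is a CNF formula $\varphi(u,u')$ with $u,u'\in\{0,1\}^n$. The question is whether some infinite sequence satisfies $\varphi(u^i,u^{i+1})$ for every $i$. This problem is PSPACE-complete [Orlin, 1981]. Adding unused variables, we take $n$ to be a sufficiently large perfect square. Set
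$$P=n^4,\qquad W=n^{48},\qquad K=2PW,\qquad\beta=\frac1{n^6W},\qquad\varepsilon=\beta^3 .$$
Use the chain market with all rewards zero.

For Boolean variables $B_j$, call $j$ a *mark* if $B_j=1$ and $B_{j-iW}=0$ for $1\le i\le n$. Its *payload* is $u(j)=(B_{j+W},\dots,B_{j+nW})$. Consider three shift-invariant rules.

- **(R1)** If $B_j=1$, then $B_{j-iW}=0$ for $n<i\le2n$.
- **(R2)** If $j$ is a mark, so is $j+PW$.
- **(R3)** If $j$ and $j+d$ are marks, where $d$ is an integer in $(PW/2,\,3PW/2]$, then $\varphi(u(j),u(j+d))$ holds.

Up to shifts, these rules form polynomially many clauses. Each has at most $4n+2$ literals and spans fewer than $K$ positions. Write each clause in variables $B_{v-k}$ with lags $0\le k<K$. Let $\mathcal P$ and $\mathcal N$ be the lags of its positive and negative literals. The set $C$ is defined by
$$n^{-5}\le|m|\le n^{-2}, \tag{8}$$
$$A_0(y)-(1-\kappa)(1+\tau)|m|\ge-n/W, \tag{9}$$
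$$\sum_{k\in\mathcal P}\frac{A_k(y)}\kappa+\sum_{k\in\mathcal N}\Big(1-\frac{A_k(y)}\kappa\Big)\ge n^{-1/2}\quad\text{for each clause}. \tag{10}$$
Here $|m|$ stands for $\sum_km_k$, so all the constraints are linear. The instance size and $1/\varepsilon$ are polynomial in the size of $\varphi$.

Let $V$ be the audit of
$$(1+\tau)h(\rho)-\rho=\frac{\rho(1-\rho)}{\tau+\rho}.$$
By (5) and (6), the left side of (9) at $\bar y$ equals
$$\kappa\rho-(1-\kappa)V+O(\beta) \tag{11}$$
at late times. If $|\bar m|=O(n^{-2})$, then (5) and (7) also give
$$A_k(\bar y)/\kappa=\rho_k+O(n^{-2}). \tag{12}$$

### S.3 A satisfying sequence gives a fair policy

Divide the offer clock into half-open slots of length $W$, and group them into frames of $P$ slots. In frame $i$, let $q=1$ in the first slot. Let $q$ spell $u^i$ in the next $n$ slots, and let $q=0$ in the rest. Use this fraction for every type.

*Constraint (8).* A frame lasts real time between $\tau\beta PW$ and $(1+\tau)\beta PW$, which is $O(n^{-2})$. Over a frame, $\int|m|\,dt=\beta\int q\,dv$ lies between $\beta W$ and $(n+1)\beta W$. So at late times $|\bar m|$ lies between $\Omega(n^{-4})$ and $O(n^{-3})$.

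*Constraint (9).* Within a slot, $\rho$ approaches 0 or 1 exponentially at rate 1. Thus $\int\rho(1-\rho)\,dv\le1$ over each slot, and $V=O(1/W)$ at late times. Now apply (11).

*Constraints (10).* For real $j$, put $B_j=q(j)$. The marks are exactly the points in the first slots of frames, so all clauses hold at all late real shifts.

At offer time $v$, consider a clause on the variables $B_{v-1-k}$. Choose a true literal, of lag $k$. The function $q$ is constant for a distance $W/2$ on at least one side of $v-1-k$.

The variable $E_{k+1}$ falls on each side of its mean $k+1$ with probability at least an absolute constant $c_0>0$. Indeed, both probabilities are positive and tend to $1/2$. By Chebyshev's inequality, it deviates by $W/2$ or more with probability at most $4K/W^2$.

By (12), the chosen literal therefore contributes at least $c_0-O(n^{-2})$ to (10). Every other literal contributes at least $-O(n^{-2})$. The sum exceeds $n^{-1/2}$, so $\bar y\in C$ at all late times.

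### S.4 A nearly fair policy gives a satisfying sequence

Suppose $\limsup\mathrm{dist}(\bar y,C)\le\varepsilon$. The coefficients of $y$ in (8)–(10) are $O(\beta^{-2})$, so at late times these constraints hold at $\bar y$ up to $O(\beta)$. Hence (12) applies, and
$$\tfrac12n^{-5}\le\overline{h(\rho)}\le2n^{-2},\qquad\kappa\rho\ge(1-\kappa)V-2n/W. \tag{13}$$

**Step 1: the signal is nearly binary.** Put $\Lambda=(1+\tau)/\tau$ and $\gamma=(1-\kappa)\Lambda-1$. The hypothesis $H>(1+\tau)L$ is equivalent to $\gamma>0$.

We have $(1-\rho)/(\tau+\rho)=\Lambda(1-h(\rho))-1\in[0,1/\tau]$. So (13) gives
$$V'=\kappa\rho\,\frac{1-\rho}{\tau+\rho}-\kappa V\ \ge\ \big(\gamma-\Lambda h(\rho)\big)V-\frac{2n}{\tau W}.$$
By (2) and (13), $\int_t^{t+T}h(\rho)\le2n^{-2}(T+1/\kappa)$. For large $n$ it follows that
$$\int_t^{t+T}(\gamma-\Lambda h(\rho))\ge\gamma T/2-1\qquad\text{for all }T\ge0.$$
Integrate the differential inequality from a late time $t$ and let $T\to\infty$. Since $V$ is bounded,
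$$V(t)\le\frac{2n}{\tau W}\int_0^\infty e^{1-\gamma T/2}\,dT=O(n/W). \tag{14}$$

Put $S=n^8W$. An offer-clock interval of length $S$ has real length between $\tau n^2$ and $(1+\tau)n^2$. By (2) and (14), on every late offer-clock interval of length $5S$,
$$\int\rho(1-\rho)\,dv=O\Big(\frac{n^3}{W\beta}\Big)=O(n^9). \tag{15}$$

**Step 2: most positions can be read.** Let $\Delta=n^{27}$. Call an integer $j$ *clean*, with value $B_j\in\{0,1\}$, if $|\rho-B_j|\le n^{-2}$ throughout $[j-\Delta,j+\Delta]$. Call it *dirty* otherwise.

For $k<K$, Chebyshev's inequality gives $\Pr(|E_k-k|>\Delta)\le2n^{-2}$. Thus $\rho_k(j+k)=B_j+O(n^{-2})$ when $j$ is clean. It follows that every late clause whose positions are all clean is satisfied. Otherwise, by (12), the left side of (10) would be $O(1/n)$ at the corresponding time.

If $j$ is dirty, continuity gives a point within $\Delta$ of $j$ at which $\rho\in[n^{-2},1-n^{-2}]$. As $\rho$ is 1-Lipschitz,
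$$\int_{j-\Delta-1}^{j+\Delta+1}\rho(1-\rho)\,dv\ge n^{-4}/4 .$$
Each point belongs to $O(\Delta)$ of these intervals. By (15), a late interval of length $4S$ contains $O(\Delta n^{13})=O(n^{40})$ dirty integers.

**Step 3: marks occur regularly.** Fix a late integer $v$ and let $I=[v,v+S)$. The lower bound in (13), taken at the end of $I$, gives
$$\int_Ih(\rho)\,dt\ge\big(\tfrac12n^{-5}-e^{-\kappa\tau n^2}\big)/\kappa .$$
Therefore $\int_I\rho\,dv=\Omega(n^{-5}/\beta)=\Omega(nW)$.

Where $\rho\le1/2$ we have $\rho\le2\rho(1-\rho)$, so by (15) those points contribute only $O(n^9)$. Hence $\Omega(nW)$ integers $j\in I$ have $\rho>1/2$ somewhere in $[j,j+1]$.

Each residue class modulo $W$ has $n^8$ members in $I$. These integers therefore occupy $\Omega(n^{41})$ classes. By Step 2, one of those classes has no dirty member in $[v-S,v+3S]$. It contains a point $j\in I$ with $B_j=1$.

Take the largest $i\in\{0,\dots,n\}$ with $B_{j-iW}=1$. By maximality and (R1), $j-iW$ is a mark. By (R2), this class then contains marks at spacing $PW$ until beyond $v+2S$.

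Call a mark *readable* if the positions defining it and its payload are all clean. We have shown that every half-open interval of length $PW$ inside $[v+S,v+2S]$ contains a readable mark. Since $v$ was arbitrary, every late half-open interval of that length contains one.

**Step 4: reading the sequence.** Choose late readable marks $j_0,j_1,\dots$ with
$$j_{i+1}\in(j_i+PW/2,\ j_i+3PW/2].$$
By (R3) and Step 2, $\varphi(u(j_i),u(j_{i+1}))$ holds for all $i$. Together with Section S.3, this proves the hardness claim.

Finally, under a threshold policy $q(t)$ converges by Lemma 2.1, and so does $\rho$. If that policy were fair, (13) would place the limit of $\rho$ between $\Omega(n^{-5})$ and $O(n^{-2})$. Then $\lim V=\Omega(n^{-5})$, contradicting (14). So no threshold policy is fair in any of these instances. ∎
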